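# Fitted Q-Iteration without Restarts: Self-Coverage and Minimax Rates from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) with continuous actions is known to attain the minimax rate when its data cover the state space, as with exploratory restarts. We show that noise in the actions can replace this assumption. Let the transition kernel have bounded densities and be $\beta$-smooth in a $d$-dimensional action. We prove that a short random walk from any state then covers, in an $L^p$ sense, the discounted occupancy of every policy from that state. As a result, FQI with full replay and $\epsilon$-greedy or Gaussian noise attains the minimax rate $N^{-\beta/(d+2\beta)}$, up to logarithmic factors, for every Bellman-complete class of polylogarithmic entropy. This holds on one unbroken trajectory, without mixing, minorization or concentrability assumptions. Randomizing among near-greedy actions also gives the optimal regret $N^{(d+\beta)/(d+2\beta)+o(1)}$, without optimism. Lower bounds show that neither condition on the kernel can be dropped and that the constants must be exponential in the density bound. Under deterministic Lipschitz dynamics, action noise gives no polynomial rate.

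## 1 Introduction

*Fitted Q-iteration (FQI)* learns an action-value function by repeated least squares, with labels built from the previous iterate. Haußmann, Çelikok and Kandemir (2026) determined its rate for continuous actions. With bounded transition densities and residuals of smoothness $\beta\le2$ in a $d$-dimensional action, the greedy policy loses $N^{-\beta/(d+2\beta)}$ after $N$ transitions, up to logarithmic factors, and no learner does better. Their analysis needs fresh batches with a density floor in the *state*. The floor comes from exploratory restarts or a minorization of the dynamics, and the behavior that provides it has linear regret. Algorithms such as TD3 (Fujimoto et al., 2018) have no such floor. They follow the dynamics, replay what they have seen, and only perturb their actions. We ask whether that is enough.

**Two Obstacles.** *State coverage.* Random actions track a given policy to accuracy $\epsilon$ for $h$ steps with probability of order $\epsilon^{dh}$. Discounting requires $h$ of order $(1-\gamma)^{-1}\log(1/\epsilon)$, so comparing trajectories gives no polynomial rate. We compare the two processes through the level sets of a potential instead. Smoothness limits how far a policy can climb in one step, and bounded densities leave only boundedly many levels on which it can gain. The comparison then costs a constant factor (Theorem 7).

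*The price of exploration.* A fixed amount of noise has linear regret, while small independent noise rarely produces several exploratory actions in a row. We draw one random tolerance per block of steps and randomize among the actions whose estimated gap is below it. The whole block then pays only once for being exploratory (Theorem 10).

**Table 1.** *Rates at a Glance.* Logarithmic factors are omitted. "Ceiling" means bounded transition densities, and $d_S$ is the state dimension. The first two exponents in the last column are optimal.

| Regime | With a state floor (Haußmann et al., 2026) | With action noise only |
|---|---|---|
| ceiling, smooth kernel: loss | $N^{-\beta/(d+2\beta)}$, $\beta\le2$ | $N^{-\beta/(d+2\beta)}$, all $\beta>0$ (Theorem 8) |
| ceiling, smooth kernel: regret | linear | $N^{(d+\beta)/(d+2\beta)+o(1)}$ (Theorem 10) |
| ceiling $D$, only the residuals smooth: loss | $N^{-\beta/(d+2\beta)}$ | $\gtrsim N^{-\beta/(d(D-2))}$ (Theorem 11(b)) |
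| deterministic Lipschitz dynamics: loss | $N^{-1/(d_S+d+2)}$ | $\ge e^{-C\sqrt{\log N}}$ (Theorem 11(d)) |

**Theorem 1 (Informal).** *Let the kernel have bounded densities and be $\beta$-smooth in the action. Run FQI with full replay over a Bellman-complete class with smooth residuals and polylogarithmic entropy, either on one trajectory or in episodes from an arbitrary initial law. Any action noise with a density floor gives the minimax exponent for the policy loss. Random tolerances give the minimax exponent for the regret.*

The constants do not depend on the size of the state space. They are exponential in the density bound, which is unavoidable for this kind of exploration.

**Contributions.** *(i)* We prove a coverage inequality that holds from every single state (Theorem 7). *(ii)* We obtain the minimax rate without restarts or fresh batches, for every smoothness (Theorem 8). *(iii)* Haußmann et al. ask whether a final-policy bound is compatible with sublinear regret. We give one behavior that attains the optimal exponent for both (Theorem 10). *(iv)* We show where action noise stops being sufficient (Theorem 11).

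**Related Work.** *Coverage as an assumption.* Analyses of FQI usually assume concentrability (Munos, 2007; Munos and Szepesvári, 2008), together with mixing when the data form one path (Antos et al., 2007). Liu and Brunskill (2018) bound the covering time of random actions in tabular problems. Ju and Lan (2025) derive state exploration from action exploration when an optimal policy is irreducible and mixing. Our chains may be reducible and may have states that are arbitrarily hard to reach.

*Undirected exploration.* Dann et al. (2022) and Liu et al. (2022) analyze $\epsilon$-greedy FQI with finite actions and a finite horizon. In the worst case their bounds are exponential in the horizon, and their regret exponents tend to one as it grows. The exponents below do not depend on $\gamma$.

*Directed exploration.* Optimistic methods have polynomial constants under coverability (Jin et al., 2021; Xie et al., 2023) and under Sobolev smoothness in state and action (Hu and Simchi-Levi, 2026). They are episodic and optimize over a confidence set. Our tolerance rule is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), extended in time as in Dabney et al. (2021). The versions for MDPs by Foster et al. (2021) and Qian et al. (2024) weight a policy cover of an estimated model, whereas ours uses only the fitted action values.

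## 2 Setting and well-posedness

The MDP $(S,A,P,r,\gamma)$ has a Borel state space, actions $A=[0,1]^d$ with Lebesgue measure $\lambda_A$, and rewards in $[0,1]$. We write $\nu(u)=\int u\,d\nu$ and $Pu(s,a)=\int u\,dP(\cdot\mid s,a)$. Let $\mathcal Q$ be the set of bounded Borel functions on $S\times A$ that are continuous in the action, and let $r\in\mathcal Q$.

Fix $\beta>0$. For continuous $h:A\to\mathbb R$, let $\|h\|_\beta$ be the least $L\ge\|h\|_\infty$ such that, on every axis-parallel cube of side $\sigma$ in $A$, $h$ is within $L\sigma^\beta$ of a polynomial of degree at most $\lceil\beta\rceil$. Hölder functions of order $\beta$ have finite norm. Put
$$\alpha=d/\beta,\qquad q=2+\alpha,\qquad\text{so that}\quad 1/q=\beta/(d+2\beta).$$

**Assumption 1 (Model).**
(a) *Ceiling.* There is a probability measure $\lambda_S$ with $P(\cdot\mid s,a)\le D\lambda_S$ for all $(s,a)$.
(b) *Smooth kernel.* For every Borel $u$ with $|u|\le1$, we have $Pu\in\mathcal Q$ and $\|Pu(s,\cdot)\|_\beta\le L_P$ for all $s$.

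Part (a) is the ceiling of Haußmann et al. (2026). Part (b) is a version of the total-variation condition by which they verify smoothness of the residuals. The learner does not know $\lambda_S$. Both parts hold for $s'=F(s,a)+\xi$ with nondegenerate Gaussian $\xi$, if $F$ is bounded and uniformly $\beta$-Hölder in $a$. No regularity in the state is required.

For $f\in\mathcal Q$, the function $V_f=\max_af(\cdot,a)$ is Borel and has a Borel maximizer (Aliprantis and Border, 2006, Theorem 18.19). The operator $T^*f=r+\gamma PV_f$ is a contraction on $\mathcal Q$. Let $Q^*$ be its fixed point, $V^*=V_{Q^*}$, and let $\Gamma(s,a)=V^*(s)-Q^*(s,a)$ be the *action gap*. Policies may be randomized and history-dependent.

**From Bellman Residuals to Policy Loss.** Fix a budget $N\ge3$, put $H=\lceil2(1-\gamma)^{-1}\log N\rceil$, and assume $N\ge2H$. Then $\gamma^H\le1/N$ and $2^{-H}\le1/N$. Let $\widehat Q_0,\dots,\widehat Q_N\in\mathcal Q$ be bounded by $B\ge(1-\gamma)^{-1}$, with greedy policies $\widehat\pi_t$. Define
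$$e_t=\widehat Q_{t+1}-T^*\widehat Q_t,\qquad \bar e_t=\max_{t-H\le k<t}|e_k|,\qquad \Delta_t=V_{\widehat Q_t}-\widehat Q_t,\qquad \ell_t=V^*-V^{\widehat\pi_t}.$$
For a second discount $\bar\gamma$ and $u\in\mathcal Q$, let
$$\mathcal W(u)(s)=\sup_\pi\mathbb E_s^\pi\sum_{h\ge0}\bar\gamma^hu(S_h,A_h).$$
The map $\mathcal W$ is subadditive and satisfies the Bellman equation $\mathcal W(u)=\max_a[u+\bar\gamma P\mathcal W(u)]$.

**Lemma 2 (Propagation).** *Let $\frac{1+\gamma}2\le\bar\gamma<1$, $0\le\kappa\le\frac{1-\gamma}{12}$ and $t\ge H$. Put $W_t=\mathcal W(\bar e_t-\kappa\Gamma)$. Then, pointwise:*

*(i) $0\le W_t\le2B/(1-\bar\gamma)$ and $\bar\gamma PW_t\le W_t+\kappa\Gamma$;*

*(ii) $|\Delta_t-\Gamma|\le2W_t+\kappa\Gamma+4B/N$;*

*(iii) $\ell_t\le12(W_t+B/N)/(1-\gamma)$.*

For $\kappa>0$, residuals that can be reached only through poor actions count less. The regret bound relies on this.

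## 3 Replayed data and Bellman regression

**Assumption 2 (Function class).** The class $\mathcal F=\{f_\theta\}\subset\mathcal Q$ is parametrized continuously, in the supremum norm, by a Borel space. It is bounded by $B\ge(1-\gamma)^{-1}$ and has a finite internal covering number $N_\infty(B/N)$ in that norm. For some $L\ge1$, $\|(f-T^*f')(s,\cdot)\|_\beta\le L$ for all $f,f'\in\mathcal F$ and all $s$.

We fix a greedy selector that is jointly Borel in $(\theta,s)$.

**Assumption 3 (Trajectory data).** There is a filtration $(\mathcal H_t)$ such that $S_t$ is $\mathcal H_t$-measurable and $(A_t,R_t,S_t')$ is $\mathcal H_{t+1}$-measurable. Given $\mathcal H_t$ and $A_t$, the reward has mean $r(S_t,A_t)$ and $S_t'\sim P(\cdot\mid S_t,A_t)$. The state $S_0$ has an arbitrary law $\rho$, and one of two protocols is used.

- *One trajectory:* $S_{t+1}=S_t'$ for all $t$.
- *Episodes:* the same, except that $S_{t+1}$ is a fresh draw from $\rho$ when $H$ divides $t+1$.

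The law $\rho$ may be a point mass, so episodes provide no state floor.

**Assumption 4 (FQI with full replay).** Start from any $\widehat Q_0\in\mathcal F$. The iterate $\widehat Q_{t+1}\in\mathcal F$ is $\mathcal H_t$-measurable and minimizes
$$\sum_{i<t}\bigl(f(S_i,A_i)-R_i-\gamma V_{\widehat Q_t}(S_i')\bigr)^2$$
over $f\in\mathcal F$, up to an error $t\varepsilon_{\rm opt}^2$.

Let $\varepsilon_{\rm app}=\sup_{f'\in\mathcal F}\inf_{f\in\mathcal F}\|f-T^*f'\|_\infty$, which vanishes for a Bellman-complete class. Set
$$a_N^2=\frac{B^2\bigl(\log N_\infty(B/N)+\log N\bigr)}N+\varepsilon_{\rm app}^2+\varepsilon_{\rm opt}^2 .$$

Given $\mathcal H_i$, the state $S_i$ is a point mass. This is the obstruction to trajectory data in Haußmann et al. (2026, Section 4.1). We avoid it by looking ahead: let $\mu_{i,h}$ be the conditional law of $(S_{i+h},A_{i+h})$ given $\mathcal H_i$.

**Lemma 3 (Look-ahead residual).** *Under Assumptions 1–4, with probability at least $1-1/N$, for all $t<N$ and $h\ge0$,*
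$$\sum_{i:\ i+h<t}\mu_{i,h}(e_t^2)\le C(h+1)Na_N^2,$$
*where $C$ is an absolute constant.*

To pass from past states to the next one, we use the potential argument of Xie et al. (2023) in the following form.

**Lemma 4 (Change of measure).** *Let $\nu_1,\dots,\nu_M\le D\lambda_S$ be probability measures. Let $u_n\ge0$ be Borel functions with $\sum_{i\le n}\nu_i(u_n)\le Z$ for every $n$. Then*
$$\sum_{n\le M}\nu_n(\sqrt{u_n})^2\le2DZ\log(1+M).$$

## 4 Coverage, transfers and rates

### 4.1 Transfer in the action

For the regret bound we need a substitute for $\lambda_A$ on an arbitrary open set of actions.

**Definition 5 (Multiscale design).** Let $G\subseteq A$ be nonempty and relatively open. Let $n_\beta$ be the dimension of the space of polynomials of degree at most $\lceil\beta\rceil$. In each closed dyadic cube $Q$ that meets $G$, fix $n_\beta$ *nodes* in $G\cap Q$ whose Vandermonde determinant is, in absolute value, at least half of its supremum over $G\cap Q$. The law $\lambda_G$ is sampled in three steps:

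1. Draw $i\ge0$ with probability $\frac1{(i+1)(i+2)}$.
2. Draw uniformly a dyadic cube of side $2^{-i}$ that meets $G$.
3. Draw uniformly one of its nodes.

The nodes form a barycentric spanner (Awerbuch and Kleinberg, 2008). We take the first admissible tuple of rational points in a fixed enumeration, so that $\lambda_G$ depends measurably on the state and the iterate below.

**Lemma 6 (From means to maxima).** *Let $\|h\|_\beta\le L$, $j\in\{1,2\}$ and $\alpha'>\alpha$. Then*
$$\text{(i)}\ \ \sup_A|h|^{j+\alpha}\le CL^\alpha\lambda_A(|h|^j),\qquad\text{(ii)}\ \ \sup_G|h|^{j+\alpha'}\le C'L^{\alpha'}\lambda_G(|h|^j).$$
*Here $C$ depends only on $d,\beta$, and $C'$ only on $d,\beta,\alpha'$.*

Part (i) is a known interpolation inequality. Oprescu et al. (2024) use it with $j=1$, and Haußmann et al. (2026) with $j=2$. We apply $j=1$ to transition probabilities and $j=2$ to residuals. The gap between the exponents $1+\alpha$ and $2+\alpha$ is what allows state coverage at no cost in the rate.

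### 4.2 Self-coverage

**Theorem 7 (Self-coverage).** *Let Assumption 1(a) hold. Let $G\subseteq S\times A$ be Borel, and let $U$ be a Markov kernel on $S$ such that, for some $p_0\ge1$,*
$$P(E\mid s,a)^{p_0}\le C_U\,U(E\mid s)\qquad\text{for all Borel }E\text{ and }(s,a)\in G.\tag{1}$$
*Let $p>p_0$ and $c,\bar\gamma\in(0,1)$, and let $\tau$ be the first time at which $(S_h,A_h)\notin G$. Then, for every policy $\pi$, every state $s$ and every bounded Borel $g\ge0$,*
$$\mathbb E_s^\pi\sum_{h<\tau}\bar\gamma^hg(S_h)\le\Bigl(\frac C{1-\bar\gamma}\Bigr)^{CD}\Bigl(\sum_{h\ge0}c^h\,U^h(g^p)(s)\Bigr)^{1/p},\tag{2}$$
*where $C$ depends only on $C_U,p_0,p$ and $c$.*

By Assumption 1(b) and Lemma 6(i), condition (1) holds with $G=S\times A$ and $p_0=1+\alpha$ for the random walk $U(\cdot\mid s)=\int P(\cdot\mid s,a)\lambda_A(da)$. The discount $c$ of the walk may be much smaller than $\bar\gamma$. So a short walk controls a long-horizon policy.

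*Proof.* *Levels.* Fix $\iota>0$ and put $w=\bigl(\iota+\sum_hc^hU^h(g^p)\bigr)^{1/p}$. Then $g\le w$ and $U(w^p)\le w^p/c$. The sets $E_k=\{2^{k-1}<w\le2^k\}$ partition $S$, with $k$ in a finite interval of integers. For $s\in E_j$, Markov's inequality gives $U(E_k\mid s)\le c^{-1}2^{p}2^{-p(k-j)}$. By (1),
$$P(E_k\mid s,a)\le\min\bigl\{D\lambda_S(E_k),\ C_12^{-\omega(k-j)}\bigr\}\qquad\text{for }s\in E_j,\ (s,a)\in G,\tag{3}$$
where $\omega=p/p_0>1$ and $C_1=\max\{1,(2^pC_U/c)^{1/p_0}\}$.

*A control problem on the levels.* Let $\mathcal X_j$ be the set of nonnegative vectors $x$ with $\sum_kx_k\le1$ and each $x_k$ at most the right side of (3). By contraction, there is a unique solution of
$$\Psi(j)=2^j+\bar\gamma\max_{x\in\mathcal X_j}\sum_kx_k\Psi(k).$$
It is positive and nondecreasing, because $\mathcal X_j$ contains $0$ and grows with $j$. Let $\Phi=\Psi(j)$ on $E_j$. By (3), $g+\bar\gamma P\Phi\le\Phi$ on $G$. Iterating this inequality shows that the left side of (2) is at most $\Phi(s)$.

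*Heavy and light levels.* Since $\omega>1$, the sum $C_2=\sum_{i\in\mathbb Z}2^i\min\{1,C_12^{-\omega i}\}$ is finite, and $C_2\ge1$. By dominated convergence there is $\delta>0$, depending only on $C_1$ and $\omega$, with
$$\sum_{i\in\mathbb Z}2^i\min\{\delta,C_12^{-\omega i}\}\le\tfrac12 .$$
Call $k$ *heavy* if $D\lambda_S(E_k)>\delta$, and *light* otherwise. There are $n\le D/\delta$ heavy levels.

Suppose that $y\ge0$ and $u\ge1$ satisfy $(\Psi(k)-y)_+\le u2^k$ for all heavy $k$. Let $v$ be the maximum of $2^{-k}(\Psi(k)-y)_+$ over the light levels, or $0$ if there are none. For every $j$,
$$\Psi(j)\le2^j+\bar\gamma y+\max_{x\in\mathcal X_j}\sum_kx_k(\Psi(k)-y)_+\le\bar\gamma y+2^j\bigl(1+v/2+C_2u\bigr).$$
Taking $j$ light gives $v\le1+v/2+C_2u$, so $v\le2(1+C_2u)$. Therefore
$$\Psi(j)\le\bar\gamma y+4C_2u\,2^j\qquad\text{for all }j.\tag{4}$$

*Descent through the heavy levels.* List them as $k_1>\dots>k_n$, and put $\Lambda=4C_2/(1-\bar\gamma)$. We show by induction that $\Psi(k_i)\le\Lambda^i2^{k_i}$. The choice $y=\Psi(k_i)$, $u=\Lambda^{i-1}$ is admissible, by the induction hypothesis above $k_i$ and by monotonicity at and below $k_i$. Then (4) at $j=k_i$ gives the claim.

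Finally, (4) with $y=0$ and $u=\Lambda^n$ gives $\Psi(j)\le\Lambda^{n+1}2^j$ for all $j$. So $\Phi\le2\Lambda^{1+D/\delta}w$. Since $D\ge1$, letting $\iota\to0$ proves (2). ∎

### 4.3 Main result

**Theorem 8 (FQI with action noise).** *Let Assumptions 1–4 hold, and suppose that $\Pr(A_t\in\cdot\mid\mathcal H_t)\ge c\lambda_A$ for all $t$ and some $c>0$. There is $C$, depending only on $d,\beta,L_P$ and $c$, such that the quantity*
$$(CB)^{CD}\,L^{d/(d+2\beta)}\,(a_N\log N)^{2\beta/(d+2\beta)}$$
*is an upper bound for*

*(a) $\ \frac1N\sum_{t=1}^N\mathbb E\bigl[V^*(S_t)-V^{\widehat\pi_t}(S_t)\bigr]$ on one trajectory;*

*(b) $\ \mathbb E\|V^*-V^{\widehat\pi_N}\|_{1,\rho}$ in episodes.*

The floor holds for $\epsilon$-greedy actions and for clipped Gaussian noise of fixed variance. For a complete class of polylogarithmic entropy with exact least squares, the bound is $N^{-\beta/(d+2\beta)}$ up to logarithmic factors.

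Part (a) measures the loss at the states that the learner visits, as in Kakade (2003). A guarantee at $S_0$ is impossible in that protocol, since the trajectory may never return there.

### 4.4 Regret of the behavior

The regret is $\mathrm{Reg}_N=\mathbb E\sum_{t<N}\Gamma(S_t,A_t)$, as in Haußmann et al. (2026).

**Definition 9 (Random tolerances).** Fix $\varepsilon>0$. Block $n\ge0$ consists of the times $nH\le t<(n+1)H$ and uses the delayed iterate of index $t_n=(n-H)_+H$. At its start, draw $j\ge0$ with probability $2^{-j-1}$, independently of $\mathcal H_{nH}$. Throughout the block, draw
$$A_t\sim\lambda_{G},\qquad G=\{a\in A:\Delta_{t_n}(S_t,a)<2^j\varepsilon\}.$$

**Theorem 10 (Regret).** *Let Assumptions 1–4 hold with $a_N\le1$, and use Definition 9 with $\varepsilon=a_N^{2\beta/(d+2\beta)}$. For every $\eta\in(0,1)$ there is $C$, depending only on $d,\beta,D,L_P,L,B$ and $\eta$, such that under either protocol*
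$$\mathrm{Reg}_N\le(C\log N)^C\,N\varepsilon^{1-\eta}.$$
*In episodes, also $\mathbb E\|V^*-V^{\widehat\pi_N}\|_{1,\rho}\le(C\log N)^C\varepsilon^{1-\eta}$.*

The algorithm does not depend on $\eta$. So a complete class of polylogarithmic entropy, with exact least squares, gives regret $N^{(d+\beta)/(d+2\beta)+o(1)}$.

*Proof sketch.* A path whose largest estimated gap is about $b$ matters for $W_t$ only if it leads to a residual of comparable size. The behavior allows such paths with probability about $\varepsilon/b$. Theorem 7 needs only a moment slightly above $1+\alpha$, while the regression controls the moment $2+\alpha$, and the spare power pays for the factor $1/b$. On one trajectory, the delay lets us evaluate an iterate at a recent state where its error is typical. Appendix C gives the proof.

### 4.5 Rates and lower bounds

Both exponents are optimal. Haußmann et al. (2026, Section 4.6 and Appendix D) construct one-state MDPs, with a complete class of entropy $O(\log N)$, on which every learner has loss at least of order $N^{-\beta/(d+2\beta)}$. These satisfy Assumptions 1 and 2 with $D=L_P=1$. Their statement is for $\beta\le2$, but the proof uses only the height and support of a bump, so a $C^\infty$ bump gives every $\beta$. With one state, repeating a uniformly chosen past action has loss $\mathrm{Reg}_N/((1-\gamma)N)$. So the regret is at least of order $N^{(d+\beta)/(d+2\beta)}$.

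We now turn to the hypotheses. Call a run of FQI *value-driven* if:

- $\widehat Q_0=0$, and the regression returns $0$ whenever $0$ fits all labels exactly;
- $A_t$ is a function of $t$, $S_t$, the iterates so far, and random numbers independent of the environment.

This allows $\epsilon$-greedy, Gaussian and Boltzmann exploration with any schedule, as well as Definition 9.

**Theorem 11 (Limits of action noise).** *In each case below there is a finite family of MDPs with a common start state and a common finite class $\mathcal F$. The class is Bellman complete for every member, has entropy polylogarithmic in $N$, and satisfies Assumption 2 with $B$ and $L$ independent of $N$. The bounds concern the worst expected loss from the start state after $N$ transitions in episodes.*

*(a) No ceiling. Assumption 1(b) holds with $L_P$ depending only on $d,\beta$, and every learner has loss at least $\frac\gamma2(4N)^{-\log(1/\gamma)/(d\log2)}$.*

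*(b) Rough kernel. Assumption 1(a) holds with a given integer $D\ge3$, and every value-driven run has loss at least $2^{-\beta-1}\gamma^{D-2}(4N)^{-\beta/(d(D-2))}$.*

*(c) Dependence on $D$. If $4N\le2^{d(D-2)}$, all of Assumption 1 holds with $L_P$ depending only on $d,\beta$, and every value-driven run has loss at least $2^{-\beta-1}\gamma^{D-2}$.*

*(d) Deterministic dynamics. Here $S=[0,1]^2$, $\beta=1$, and the dynamics, reward and class are Lipschitz with constants depending only on $\gamma$. For large $N$, every value-driven run has loss at least $e^{-C\sqrt{\log N}}$, with $C$ depending only on $d,\gamma$.*

With $\gamma=1-1/D$, part (c) gives a constant loss for exponentially many steps. With exploratory restarts, the family in (d) is learned at a polynomial rate (Haußmann et al., 2026, Section 4.6). So for deterministic dynamics, their restarts cannot be replaced by action noise.

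## 5 Discussion

**What Is New and What Is Classical.** Lemma 3 is the usual cover argument, uniform over targets (Jin et al., 2021), with a look-ahead added. Lemma 4 and Lemma 6(i) are known. Comparing estimated with true gaps is the method of Simchi-Levi and Xu (2022) for contextual bandits, and Zhu et al. (2022) combine spanners with inverse gap weighting. The lower bounds adapt trees (Kearns et al., 2002) and combination locks (Osband et al., 2016). To our knowledge, the self-coverage inequality is new, as are the optimal exponents that it gives for discounted continuous control with undirected exploration.

**Remaining Problems.** *Regret.* We do not know whether the factor $N^{o(1)}$ in Theorem 10 can be made polylogarithmic. *Constants.* The factor in (2) is a worst case, and an instance-dependent version would identify the tasks on which action noise is cheap. *Oracles.* We assume exact maximization in the labels and in the greedy step, and we do not study the cost of computing the nodes of Definition 5. *Completeness.* The bounds carry the inherent Bellman error $\varepsilon_{\rm app}$.

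## AI Disclosure

This paper, including its proofs, was written by Claude (Anthropic). It has not been independently verified.

# Appendix

Inequalities between functions hold pointwise. Constants may change from line to line.

## A Proofs for Section 2

**Proof of Lemma 2.** Write $W=W_t$.

(i) An optimal policy has $\Gamma=0$, so $W\ge0$. Since $1+\gamma B\le B$, we have $\bar e_t\le2B$, which gives the upper bound. The Bellman equation gives
$$\bar e_t+\bar\gamma PW\le W+\kappa\Gamma.\tag{5}$$

(ii) Let $f_k=\widehat Q_{t-H+k}$. We show by induction on $k\le H$ that
$$|f_k-Q^*|\le W+\kappa\Gamma+2B\gamma^k,\qquad|V_{f_k}-V^*|\le W+2B\gamma^k.$$
The first bound implies the second. Indeed, $f_k\le V^*-(1-\kappa)\Gamma+W+2B\gamma^k$ at every action, and $f_k\ge V^*-W-2B\gamma^k$ at an optimal action. The first bound is clear for $k=0$. For the inductive step,
$$|f_{k+1}-Q^*|\le\bar e_t+\gamma P|V_{f_k}-V^*|\le\bar e_t+\bar\gamma PW+2B\gamma^{k+1},$$
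and (5) applies. Adding the two bounds at $k=H$ proves (ii).

(iii) Evaluate all functions at the action $\widehat\pi_t(s)$. There $\Delta_t=0$, so (ii) gives $\Gamma\le3W+6B/N$. Put $m=12/(1-\gamma)$. Using (i), $m\kappa\le1$ and $\gamma/\bar\gamma\le1-\frac{1-\gamma}2$, we get
$$\Gamma+\gamma mPW\le2\Gamma+mW-6W\le mW+12B/N.$$
Since $\ell_t=\Gamma+\gamma P\ell_t$, it follows that $\ell_t-mW\le\gamma P(\ell_t-mW)+12B/N$. Taking suprema proves (iii). ∎

## B Proofs for Section 3

**Proof of Lemma 3.** Fix $f,f'$ in a smallest $B/N$-cover of $\mathcal F$. Put $X_i=(S_i,A_i)$, $e=f-T^*f'$ and
$$\xi_i=R_i+\gamma V_{f'}(S_i')-T^*f'(X_i).$$
Then $|e|\le2B$. Given $\mathcal H_i$ and $A_i$, the variable $\xi_i$ is centered and lies in an interval of length $2B$.

Apply Hoeffding's lemma with parameter $\pm1/(2B^2)$, and then the maximal inequality for nonnegative supermartingales. Outside an event of probability $2\exp(-u)$, for all $t$,
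$$\Bigl|2\sum_{i<t}\xi_ie(X_i)\Bigr|\le\frac12\sum_{i<t}e(X_i)^2+4B^2u.\tag{6}$$

Next fix $h<N$. The variable $Y_i=e(X_{i+h})^2/(4B^2)$ lies in $[0,1]$ and is $\mathcal H_{i+h+1}$-measurable. It satisfies $\mathbb E[\exp(-Y_i)\mid\mathcal H_i]\le\exp(-\frac12\mathbb E[Y_i\mid\mathcal H_i])$. So along each residue class of $i$ modulo $h+1$, the process $\exp\sum(\frac12\mathbb E[Y_i\mid\mathcal H_i]-Y_i)$ is a supermartingale. We apply the maximal inequality to each class and add. Outside an event of probability $(h+1)\exp(-u)$, for all $t$,
$$\sum_{i+h<t}\mu_{i,h}(e^2)\le2\sum_{i<t}e(X_i)^2+8(h+1)B^2u.\tag{7}$$

Take $u=2\log N_\infty(B/N)+3\log N$. Since $2+N(N+1)/2\le N^2$, with probability at least $1-1/N$ both bounds hold for all $h$ and all pairs in the cover.

Passing to an arbitrary pair in $\mathcal F$ changes $e$ and $\xi_i$ by at most $2B/N$, and so changes each sum by $O(B^2)$. On the same event, (6) and (7) therefore hold for all pairs, with an extra term $O(B^2)$.

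For the target $f'=\widehat Q_t$, the empirical loss of $f$ is $\sum e(X_i)^2-2\sum\xi_ie(X_i)$ plus a term that does not depend on $f$. Compare $\widehat Q_{t+1}$ with near-best uniform approximations of $T^*\widehat Q_t$, and use (6) for both. This gives
$$\frac12\sum_{i<t}e_t(X_i)^2\le\frac32N\varepsilon_{\rm app}^2+N\varepsilon_{\rm opt}^2+O(B^2u).$$
Inserting this into (7) finishes the proof. ∎

**Proof of Lemma 4.** Let $p_n\le D$ be the density of $\nu_n$, and let $m_n=\sum_{i\le n}p_i$. By Cauchy–Schwarz, with $0/0=0$,
$$\nu_n(\sqrt{u_n})^2\le\lambda_S(u_nm_n)\,\lambda_S(p_n^2/m_n)\le Z\,\lambda_S(p_n^2/m_n).$$
Since $p_n\le\min\{D,m_n\}$,
$$\frac{p_n^2}{m_n}\le\frac{2Dp_n}{D+m_n}\le2D\log\frac{D+m_n}{D+m_{n-1}}.$$
The sum over $n$ telescopes, and $m_M\le MD$. ∎

## C Proofs for Section 4

### C.1 Transfer in the action

**Proof of Lemma 6.** In (i), put $G=A$ and let $\nu_Q$ be the uniform law on the cube $Q$. In (ii), let $\nu_Q$ be the uniform law on its nodes. In both cases, every polynomial $\phi$ of degree at most $\lceil\beta\rceil$ satisfies
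$$\sup_{G\cap Q}|\phi|\le C_0\,\nu_Q(|\phi|),\qquad C_0=C_0(d,\beta).$$
In (i), this follows from equivalence of norms and scaling. In (ii), $G\cap Q$ has nonempty interior, so the Vandermonde determinant of the nodes is nonzero. By Cramer's rule, the Lagrange polynomials are bounded by $2$ on $G\cap Q$, so $C_0=2n_\beta$ works.

Let $y=\sup_G|h|$, and assume $y>0$. Take the largest $\sigma=2^{-i}$ with $(C_0+1)L\sigma^\beta\le y/2$. Since $y\le L$, we have $i\ge1$, and maximality gives $\sigma^\beta\ge y/(CL)$.

Some dyadic cube $Q$ of side $\sigma$ has $\sup_{G\cap Q}|h|=y$. Approximating $h$ by a polynomial on $Q$ gives
$$y\le C_0\nu_Q(|h|)+(C_0+1)L\sigma^\beta,\qquad\text{so}\qquad y^j\le(2C_0)^j\nu_Q(|h|^j).$$
For (i), use $\lambda_A\ge\sigma^{\beta\alpha}\nu_Q$. For (ii), use $\lambda_G\ge\frac{\sigma^d}{(i+1)(i+2)}\nu_Q\ge\sigma^{\beta\alpha'}\nu_Q/C'$. The lower bound on $\sigma^\beta$ then gives both claims. ∎

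### C.2 The main result

**Proof of Theorem 8.** Let $C_*$ denote factors of the form $(CB)^{CD}L^\alpha$. We use $0\le\ell_t\le B$, $H\le3B\log N$ and $Na_N^2\ge1$.

*Step 1 (pointwise bound).* Take $\kappa=0$ and $\bar\gamma=(1+\gamma)/2$ in Lemma 2. Let $U$ be the random walk of Section 4.2. For $t\ge H$, put $g_t(s)=\max_a\bar e_t(s,a)$ and $v_t(s)=\lambda_A(\bar e_t(s,\cdot)^2)$. Lemma 6(i) with $j=2$, applied to each residual, gives $g_t^q\le CL^\alpha v_t$.

Apply Theorem 7 to $g_t$, with $p_0=1+\alpha$, $p=q$ and $c/2$ in place of $c$. Together with Lemma 2(iii), it gives
$$\ell_t^q\le C_*\Bigl(\sum_{h<H}(c/2)^hU^hv_t+\frac1N\Bigr).\tag{8}$$
The terms with $h\ge H$ were absorbed using $2^{-H}\le1/N$.

*Step 2 (comparison with the data).* Let $\nu_i$ be the law of $S_{i+1}$ given $\mathcal H_i$. On one trajectory, let $I$ be the set of all times. In episodes, let $I=\{H-1,2H-1,\dots\}$.

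For $i\in I$, no reset occurs at the times $i+2,\dots,i+H$. Applying the action floor at the times $i+h+1,\dots,i+1$ therefore gives, almost surely,
$$\mu_{i,h+1}\ge c^{h+1}(\nu_iU^h)\otimes\lambda_A\qquad(h<H).$$
So for $i\in I$ with $i<t-2H$, (8) yields
$$\nu_i(\ell_t^q)\le C_*\Bigl(\sum_{h<H}2^{-h}\sum_{k=t-H}^{t-1}\mu_{i,h+1}(e_k^2)+\frac1N\Bigr).$$
Here $i+h+1<k$, so Lemma 3 bounds the sum over $i$. At most $2H$ further indices $i<t$ remain, and each contributes at most $B^q$. On the event of Lemma 3, for all $t\le N$,
$$\sum_{i\in I,\ i<t}\nu_i(\ell_t^q)\le Z:=C_*HNa_N^2.\tag{9}$$

*Step 3 (conclusion).* On one trajectory, $\nu_i\le D\lambda_S$. Since $q\ge2$, Jensen's inequality and Lemma 4 give
$$\Bigl(\frac1N\sum_{t=1}^N\nu_{t-1}(\ell_t)\Bigr)^q\le\frac1N\sum_{t=1}^N\nu_{t-1}(\ell_t^{q/2})^2\le\frac{2DZ\log(1+N)}N\le C_*(a_N\log N)^2.$$
Moreover $\mathbb E\,\ell_t(S_t)=\mathbb E\,\nu_{t-1}(\ell_t)$, because $\widehat Q_t$ is $\mathcal H_{t-1}$-measurable.

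In episodes, $\nu_i=\rho$ for $i\in I$, and (9) at $t=N$ has at least $N/(2H)$ terms. So $\rho(\ell_N)^q\le2HZ/N\le C_*(a_N\log N)^2$.

In both cases the complement of the event of Lemma 3 adds at most $B/N\le Ba_N^{2/q}$ to the expectation. ∎

### C.3 Regret

Put
$$p=1+\alpha+\eta,\qquad K=2H^2,\qquad\bar\gamma=1-1/K,\qquad K'=\lceil K\log N\rceil,$$
$$\kappa=\frac1{64DH^2\log(1+N)},\qquad\kappa'=\frac\kappa{2K'}.$$
Lemma 2 applies with these $\bar\gamma$ and $\kappa$. We have $\bar\gamma^{H^2}\ge\frac12$, $\bar\gamma^{K'}\le1/N$ and $N^{-1/2}\le\varepsilon\le1$. The notation $\widetilde O(\cdot)$ hides deterministic factors $(C\log N)^C$, with $C$ as in Theorem 10. In particular, $K$, $K'$, $1/\kappa$ and $1/\kappa'$ are $\widetilde O(1)$.

**Lemma 12 (One block).** *Fix realizations $\bar e$ of some $\bar e_t$ and $\Delta$ of some $\Delta_{t'}$. Let $\mathcal I(s)$ be the expectation of $\sum_{h<H}\bar e(S_h,A_h)^2$ over one block of Definition 9 that starts at $s$ and uses $\Delta$. Then*
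$$\mathcal W(\bar e-\kappa'\Delta)\le\widetilde O\bigl(\varepsilon+\varepsilon^{-p}(\mathcal I+1/N)\bigr).$$

*Proof.* Let $b_j=2^j\varepsilon$ and $G_j=\{(s,a):\Delta(s,a)<b_j\}$, with sections $G_j(s)$ and exit time $\tau_j$. Since $\Delta\le2B$, we have $G_J=S\times A$ for some $J=\widetilde O(1)$.

*Splitting paths by their largest gap.* Along any path, let $j_h$ be the least $j\ge0$ with $h<\tau_j$. Then $b_{j_h}\le\varepsilon+2\sum_{u\le h}\Delta(S_u,A_u)$. Summing over $h$,
$$\sum_h\bar\gamma^hb_{j_h}\le K\varepsilon+2K\sum_h\bar\gamma^h\Delta(S_h,A_h).$$
Put $\chi=\kappa'/(2K)$, and define
$$m_j(s)=\sup_{a\in G_j(s)}\bar e(s,a),\qquad g_j=m_j\mathbf 1\{m_j>\chi b_j\}.$$
Since $A_h\in G_{j_h}(S_h)$, we have $\bar e(S_h,A_h)-\chi b_{j_h}\le g_{j_h}(S_h)$. Therefore
$$\sum_h\bar\gamma^h(\bar e-\kappa'\Delta)(S_h,A_h)\le\varepsilon+\sum_{j\le J}\sum_{h<\tau_j}\bar\gamma^hg_j(S_h).\tag{10}$$

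*Coverage at one tolerance.* Let $U_j(\cdot\mid s)=\int P(\cdot\mid s,a)\lambda_{G_j(s)}(da)$. By Assumption 1(b) and the first-moment case of Lemma 6(ii), condition (1) holds for $G_j$ and $U_j$ with $p_0=1+\alpha+\eta/2$. Its constant does not depend on $G_j$. Theorem 7 with $c=\frac12$ bounds the expectation of the $j$-th term in (10), under any policy, by
$$\widetilde O(1)\Bigl(\sum_h2^{-h}U_j^h(g_j^p)\Bigr)^{1/p}.$$

Let $v_j(s)=\lambda_{G_j(s)}(\bar e(s,\cdot)^2)$. Apply the second-moment case of Lemma 6(ii) to each residual, with $\alpha'=p-1$. This gives
$$g_j^p\le\frac{m_j^{p+1}}{\chi b_j}\le\frac{Cv_j}{\chi b_j}.$$
The block draws the tolerance $b_j$ with probability $\varepsilon/(2b_j)$, so $\sum_{h<H}U_j^hv_j\le2b_j\mathcal I/\varepsilon$. The factors $b_j$ cancel. Using $g_j\le2B$ for the terms with $h\ge H$, we obtain
$$\sum_h2^{-h}U_j^h(g_j^p)\le\frac{C(\mathcal I+1/N)}{\chi\varepsilon}.$$
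Finally, use $y^{1/p}\le\varepsilon+\varepsilon^{1-p}y$ with $y=(\mathcal I+1/N)/\varepsilon$, and sum over $j\le J$. ∎

**Proof of Theorem 10.** Let $M=\lfloor N/H\rfloor$. For $1\le i<M$, let $\tilde\nu_i$ be the law of $S_{iH}$ given $\mathcal H_{(i-1)H}$. Define
$$\mathcal A=\mathbb E\sum_{H<n<M}\ \sum_{t\text{ in block }n}W_{t_n}(S_t),\qquad Z=\max_{H\le t\le N}\ \sum_{1\le i<M,\ i\le t/H+H}\tilde\nu_i(W_t).$$
Both are bounded, by Lemma 2(i). We prove three inequalities between $\mathrm{Reg}_N$, $\mathcal A$ and $\mathbb EZ$, and then solve them.

*Step 1 (regret).* Lemma 2(ii) gives $\Gamma\le2\Delta_{t_n}+4W_{t_n}+8B/N$. In block $n$,
$$\mathbb E\,\Delta_{t_n}(S_t,A_t)\le\sum_j2^{-j-1}\min\{2^j\varepsilon,2B\}=\widetilde O(\varepsilon).$$
At most $(H+2)H$ steps lie outside the blocks $H<n<M$. So
$$\mathrm{Reg}_N\le4\mathcal A+\widetilde O(N\varepsilon).\tag{11}$$

*Step 2 (estimated and true gaps).* We claim that, for every $t\ge H$,
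$$\mathcal W(\kappa'\Delta_t-\kappa\Gamma)\le\kappa W_t+\widetilde O(1/N).\tag{12}$$
Fix a policy and a state $s$, and let $Y=\mathbb E_s\sum_h\bar\gamma^h\Gamma(S_h,A_h)$. Iterating Lemma 2(i) gives $\bar\gamma^h\mathbb E_sW_t(S_h)\le W_t(s)+\kappa Y$. We use this for $h<K'$, and $W_t\le2BK$ for the remaining $h$:
$$\mathbb E_s\sum_h\bar\gamma^hW_t(S_h)\le K'\bigl(W_t(s)+\kappa Y\bigr)+2BK^2/N.$$
By Lemma 2(ii), $\Delta_t\le2\Gamma+2W_t+4B/N$. So the value of the policy for the reward $\kappa'\Delta_t-\kappa\Gamma$ is at most
$$\kappa W_t(s)+(\kappa/K'+\kappa^2-\kappa)Y+\widetilde O(1/N).$$
The coefficient of $Y$ is negative, which proves (12).

*Step 3 (past states).* For $H<i<M$, let $\mathcal I_{i,t}$ be the function of Lemma 12 for $\bar e_t$ and $\Delta_{t_i}$. Subadditivity, Lemma 12 and (12) give
$$W_t\le\mathcal W(\bar e_t-\kappa'\Delta_{t_i})+\mathcal W(\kappa'\Delta_{t_i}-\kappa\Gamma)\le\kappa W_{t_i}+\widetilde O\bigl(\varepsilon+\varepsilon^{-p}(\mathcal I_{i,t}+1/N)\bigr).$$
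The iterate used in block $i$ is $\mathcal H_{(i-1)H}$-measurable. Hence
$$\tilde\nu_i(\mathcal I_{i,t})=\sum_{h=H}^{2H-1}\mu_{(i-1)H,h}(\bar e_t^{\,2}).$$
Blocks with $i\le t/H-2$ end before time $t-H$, and $\bar e_t^{\,2}\le\sum_{k=t-H}^{t-1}e_k^2$. So on the event of Lemma 3, the sum of $\tilde\nu_i(\mathcal I_{i,t})$ over these blocks is at most $CH^3Na_N^2$.

At most $2H+2$ other indices occur in the sum defining $Z$, and each contributes at most $2BK$. Since $\varepsilon^{-p}a_N^2=\varepsilon^{1-\eta}$, on that event
$$Z\le\kappa\sum_{H<i<M}\tilde\nu_i(W_{t_i})+\widetilde O(N\varepsilon^{1-\eta}).$$
Off the event, $Z\le2BKN$. Since $\mathbb E\,\tilde\nu_i(W_{t_i})=\mathbb E\,W_{t_i}(S_{iH})$, we conclude that
$$\mathbb EZ\le\kappa\mathcal A+\widetilde O(N\varepsilon^{1-\eta}).\tag{13}$$

*Step 4 (future states).* We show that
$$\mathcal A\le16DH^2\log(1+N)\,\mathbb EZ+2\kappa H^2\,\mathrm{Reg}_N+\widetilde O(1).\tag{14}$$
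Let $\Gamma_{[m]}$ be the sum of the action gaps in block $m$. Fix $H<n<M$, a time $t$ in block $n$, and $n-H<m\le n$. The function $W_{t_n}$ is $\mathcal H_{(m-1)H}$-measurable, and $t-mH<H^2$. If no reset occurs after time $mH$ and up to time $t$, iterating Lemma 2(i) gives
$$\mathbb E[W_{t_n}(S_t)\mid\mathcal H_{mH}]\le2W_{t_n}(S_{mH})+2\kappa\,\mathbb E\Bigl[\sum_{n-H<m'\le n}\Gamma_{[m']}\Bigm|\mathcal H_{mH}\Bigr].\tag{15}$$

In episodes, take $m=n$. Here $\tilde\nu_i=\rho$, so $n\rho(W_{t_n})\le Z$. Summing (15) over $t$ and $n$ gives $\mathcal A\le2H\log N\,\mathbb EZ+2\kappa H\,\mathrm{Reg}_N$, which implies (14).

On one trajectory, put $y_{n,m}=\tilde\nu_m(\sqrt{W_{t_n}})^2$. By Markov's inequality,
$$\Pr\bigl(W_{t_n}(S_{mH})>4y_{n,m}\mid\mathcal H_{(m-1)H}\bigr)\le\tfrac12.$$
So, except with probability $2^{-H}\le1/N$, there is a first $m\in(n-H,n]$ with $W_{t_n}(S_{mH})\le4y_{n,m}$. The event that a given $m$ is the first lies in $\mathcal H_{mH}$. Applying (15) on each of these disjoint events gives
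$$\mathbb E\,W_{t_n}(S_t)\le\sum_{n-H<m\le n}\mathbb E\bigl[8y_{n,m}+2\kappa\Gamma_{[m]}\bigr]+2BK/N.\tag{16}$$

For each offset $0\le k<H$, apply Lemma 4 to the measures $\tilde\nu_m\le D\lambda_S$. Take $u_m=W_{t_{m+k}}$ if $H<m+k<M$, and $u_m=0$ otherwise. The hypothesis of the lemma holds by the definition of $Z$, because $t_{m+k}/H+H=m+k\ge m$. Adding over $k$ gives
$$\sum_{n,m}y_{n,m}\le2DHZ\log(1+N).$$
Summing (16) over $t$ and $n$ now proves (14).

*Step 5 (conclusion).* Insert (11) and (13) into (14). By the choice of $\kappa$,
$$\mathcal A\le\tfrac14\mathcal A+\tfrac18\mathcal A+\widetilde O(N\varepsilon^{1-\eta}).$$
So $\mathcal A$, $\mathrm{Reg}_N$ and $\mathbb EZ$ are all $\widetilde O(N\varepsilon^{1-\eta})$. In episodes, $(M-1)\rho(W_N)\le Z$ and $M-1\ge N/(4H)$. Lemma 2(iii) then gives the bound for $\widehat\pi_N$. ∎

## D Lower bounds

**Proof of Theorem 11.** Partition $A$ into $k^d$ cubes of side $1/k$, indexed by $v$. Each family is indexed by a word $z=(z_1,\dots,z_m)$ of cubes, where $k^{dm}\ge4N$. In each member, the optimal value at the start is $\gamma^mr_0$, with $r_0$ given below.

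Fix a $C^\infty$ function $\varphi\ge0$ with maximum $1$ and support in $(0,1)^d$, and let $\varphi_v$ be its rescaled copy on cube $v$. For $|u_v|\le1$,
$$\Bigl\|\sum_vu_v\varphi_v\Bigr\|_\beta\le C(d,\beta)\,k^\beta.\tag{17}$$
To see this, use Taylor's formula on cubes of side at most $1/k$, and the zero polynomial on larger cubes.

*The tree, for (a).* Take $k=2$, $m=\lceil\log(4N)/(d\log2)\rceil$ and $r_0=1$. The states are the words of length at most $m$ and an absorbing sink, and the start is the empty word. From a word $x$ of length less than $m$, action $a$ leads to $xv$ with probability $\varphi_v(a)$. All remaining probability goes to the sink. The reward is $1$ at the leaf $z$ and $0$ elsewhere. Assumption 1(b) follows from (17).

*The lock, for (b) and (c).* Take $m=D-2$, $k=\lceil(4N)^{1/(dm)}\rceil$ and $r_0=k^{-\beta}$. The states are $0,\dots,m$ and a sink, and the start is $0$. From $j<m$, action $a$ leads to $j+1$ with probability $\varphi_{z_{j+1}}(a)$. All remaining probability goes to the sink. The reward is $r_0$ at $m$ and $0$ elsewhere. Assumption 1(a) holds with the uniform law on the $D$ states. Under the condition of (c) we have $k=2$, so (17) also gives Assumption 1(b).

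*The deterministic lock, for (d).* Take $m=\lceil\sqrt{\log N}\rceil$, $k=\lceil(4N)^{1/(dm)}\rceil$ and $r_0=1/(2k)$. For large $N$, $(m+1)r_0\le1$. With $c_v$ the center of cube $v$, define
$$\psi_j(y)=(1-|(m+1)y-j|)_+,\qquad h_v(a)=(r_0-\|a-c_v\|_\infty)_+.$$
The start is $(0,r_0)$. At the state $(y,x)$, the reward is $\psi_m(y)\min\{x,r_0\}$ and the next state is
$$\Bigl(\min\Bigl\{1,\ y+\frac1{m+1}\Bigr\},\ \ \min\Bigl\{x,\ \sum_{j<m}\psi_j(y)h_{z_{j+1}}(a)\Bigr\}\Bigr).$$
The inner sum is $1$-Lipschitz in $y$ and in $a$. The set $\{y=1\}$ plays the role of the sink.

*The class.* Let $T_z$ be the Bellman operator of member $z$. Let $\mathcal F$ consist of all functions $T_{z^1}\cdots T_{z^n}0$, for $n\ge0$ and arbitrary words $z^1,\dots,z^n$. This class is complete for every member and bounded by $(1-\gamma)^{-1}$.

Every state reaches the sink within $m+1$ steps, and all these functions vanish there. So only the outermost $m+1$ operators matter, and $\log|\mathcal F|\le(m+1)\log(k^{dm}+1)$.

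In the tree and the lock, each $f(s,\cdot)$ is a constant or a multiple of one bump, with coefficient at most $r_0$. So (17) gives Assumption 2 with $L=C(d,\beta)$.

In (d), along any fixed sequence of actions, the coordinate $x$ is a minimum of functions that are $1$-Lipschitz in each of the initial $x$, $y$ and $a$. Each reward is therefore $O(1)$-Lipschitz in the initial state and action. Every $f\in\mathcal F$ is a supremum of discounted sums of such rewards, so it is $O((1-\gamma)^{-1})$-Lipschitz.

*The loss.* Draw $z$ uniformly. We compare the actual run with a *null run* that agrees with it until the first positive reward.

In the tree, the null run is the learner's run with all rewards zero. It is independent of $z$ and observes the reward of at most $N$ leaves. So the actual run sees a reward with probability at most $Nk^{-dm}\le\frac14$.

In the two locks, the null run keeps all iterates equal to $0$. Within an episode of this run, the states and actions at steps $0,\dots,j$ are independent of $z_{j+1}$. The cubes have disjoint interiors, so the action at step $j$ lies inside cube $z_{j+1}$ with conditional probability at most $k^{-d}$. An episode therefore earns a reward with probability at most $k^{-dm}$. Again, the actual run sees a reward with probability at most $\frac14$.

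In all cases, the policy returned by the null run is independent of $z$. By the same counting, its expected value at the start is at most $k^{-dm}\gamma^mr_0\le\frac14\gamma^mr_0$. So the expected loss of the actual run, averaged over $z$, is at least $\frac12\gamma^mr_0$.

Substituting the values of $m$ and $r_0$, with $k\le2(4N)^{1/(dm)}$ in the locks, gives (a)–(d). ∎
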